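# AN ABSOLUTE CONVERGENCE RESULT IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

A convex function is minimized over a decreasing sequence of closed convex sets $C_i$ in a reflexive Banach space $X$, and a minimizer $x_i$ over $C_i$ must be chosen before $C_{i+1}$ is known. We consider the problems in which some sequence of minimizers has finite length. For these problems the choice can always be made so that $x_i$ converges strongly. We ask for which bounded linear operators $T:X\to Y$ it can always be made so that $\sum_i\|T(x_{i+1}-x_i)\|<\infty$. When $X$ and $Y$ are reflexive and of nontrivial type, we prove that this is possible exactly when $T$ is the cross-covariance of two jointly Gaussian vectors in $X^*$ and $Y$. For Hilbert spaces this means that $T$ is of trace class. For the same class of Banach spaces, the proof determines the optimal ratio in convex body chasing with two different norms, up to factors which depend only on the $K$-convexity constants.

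## 1. Introduction

Consider closed convex subsets of a real reflexive Banach space $X$ which satisfy

$$C_1\supset C_2\supset\cdots,\qquad C_\infty=\bigcap_{i=1}^\infty C_i\neq\varnothing. \tag{1.1}$$

A standard way to minimize a convex function $f$ over $C_\infty$ is to solve the relaxed problems

$$f(x)\longrightarrow\min,\qquad x\in C_i, \tag{1.2}$$

one after another. Howlett and Zaslavski [8] fixed the sets $C_i$ and a complete metric space of coercive convex functions. They proved that, for all $f$ outside a $\sigma$-porous set, every sequence of solutions of (1.2) converges strongly.

This theorem leaves two matters open. It says nothing about the exceptional functions, and it says nothing about the total distance which the solutions travel. When (1.2) has many solutions, both matters depend on which solutions are chosen. In a computation this choice is made without knowledge of the later constraints.

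Suppose that, in hindsight, there are solutions $z_i$ of (1.2) with

$$\sum_{i=1}^\infty\|z_{i+1}-z_i\|<\infty. \tag{1.3}$$

We will see that solutions $x_i$ which converge strongly can then be chosen without foresight. In infinite dimensions one cannot expect to retain (1.3) itself. It is therefore natural to measure the steps in a weaker seminorm $\|Tx\|$, where $T$ is a bounded linear operator into a Banach space $Y$, and to ask for

$$\sum_{i=1}^\infty\|T(x_{i+1}-x_i)\|<\infty. \tag{1.4}$$

In this paper we find all operators for which (1.4) can be guaranteed, provided that $X$ and $Y$ are reflexive and of nontrivial type. The question is deterministic, but the answer is probabilistic.

We recall the notions which appear in the answer [9, 13, 17].

Let $g_1,g_2,\dots$ be independent standard Gaussian variables. For a random vector $\zeta$ put $\|\zeta\|_2=(\mathbb E\|\zeta\|^2)^{1/2}$. We call $T:X\to Y$ a *Gaussian cross-covariance* if there are series

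$$\theta=\sum_k g_kx_k^*,\qquad \eta=\sum_k g_ky_k\qquad (x_k^*\in X^*,\ y_k\in Y), \tag{1.5}$$

both convergent in the norm $\|\cdot\|_2$, such that

$$Tx=\mathbb E\big[\langle\theta,x\rangle\eta\big]=\sum_k\langle x_k^*,x\rangle y_k\qquad\text{for all }x\in X. \tag{1.6}$$

Let $\gamma(T)$ be the infimum of $\|\theta\|_2\|\eta\|_2$ over these representations, with $\gamma(T)=\infty$ if there are none.

The Gaussian $K$-convexity constant $K(E)$ of a Banach space $E$ is the least $K$ such that

$$\Big\|\sum_{k=1}^n g_k\,\mathbb E[g_k\phi]\Big\|_2\le K\|\phi\|_2 \tag{1.7}$$

for all $n$ and all square integrable $E$-valued $\phi$. Pisier [12] proved that $K(E)<\infty$ exactly when $E$ has nontrivial type. All uniformly convex spaces have this property, and $K(E)=1$ for Hilbert spaces. In general $K(E^*)=K(E)$. If $\dim E=d$, then $K(E)\le c\log(d+1)$ with an absolute constant $c$ [13].

## 2. The main result

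All spaces are real. A *problem* consists of sets (1.1) and a convex lower semicontinuous function $f:C_1\to\mathbb R\cup\{\infty\}$. We require that $f$ be finite at some point of $C_\infty$ and that $f(x)\to\infty$ as $\|x\|\to\infty$ in $C_1$. The solution set of (1.2) is then nonempty, closed, and convex. The problem is *rectifiable* if it has solutions $z_i$ which satisfy (1.3). A *method* assigns a solution $x_i$ of (1.2) to the data $(f,C_1,\dots,C_i)$. No continuity or computability is assumed.

There is also a quantitative version, in which the solution sets are replaced by arbitrary convex sets. A *selection rule* assigns a point $x_i\in S_i$ to each finite string $(S_1,\dots,S_i)$ of nonempty closed convex subsets of $X$. Let $R(T)$ be the infimum of the numbers $R$ for which some selection rule satisfies

$$\sum_{i=1}^N\|T(x_i-x_{i-1})\|\le R\sum_{i=1}^N\|z_i-z_{i-1}\|,\qquad x_0=z_0=0, \tag{2.1}$$

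for all strings $(S_1,\dots,S_N)$ and all points $z_i\in S_i$.

Before [8], strong convergence of the solutions of (1.2) was proved for distance functions in certain Banach spaces by Israel and Reich [10], and for a quadratic function in Hilbert space by Semple [15].

When $T$ is the identity of a $d$-dimensional space, (2.1) is the convex body chasing problem of Friedman and Linial [7]. Sellke [14] proved that $R(T)\le d$ in this case. A linear bound for the Euclidean norm was found independently in [1]. Recently Christianson [5], building on [3], proved a lower bound of order $d$ for every norm. The case of nested sets $S_i$ is treated in [4, 18]. These bounds concern a single norm and become infinite with the dimension. The following theorem identifies the quantity which takes the place of the dimension.

**THEOREM 2.1.** *Let $X$ and $Y$ be reflexive Banach spaces of nontrivial type, and let $T:X\to Y$ be a bounded linear operator. The following properties are equivalent.*

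(P₁) *There is a method which satisfies (1.4) for every rectifiable problem.*

(P₂) $R(T)<\infty$.

(P₃) *$T$ is a Gaussian cross-covariance.*

*Moreover,*

$$\frac{\gamma(T)}{10^4K(X)^2K(Y)^2}\le R(T)\le 42\,\gamma(T). \tag{2.2}$$

*If these properties hold, the method in* (P₁) *can be chosen so that, for every rectifiable problem, $x_i$ also converges strongly to a minimizer of $f$ over $C_\infty$.*

**COROLLARY 2.2.** (a) *If $X$ and $Y$ are Hilbert spaces, then* (P₁) *holds if and only if $T$ is of trace class. If $\|T\|_1$ denotes the trace norm, then $10^{-4}\|T\|_1\le R(T)\le42\|T\|_1$.*

(b) *Let $1<p,q<\infty$ and $1/r=1-1/p+1/q$. A bounded diagonal operator $T:\ell_p\to\ell_q$ with entries $t_k$ has property* (P₁) *if and only if $\sum_k|t_k|^r<\infty$.*

(c) *There is an absolute constant $c>0$ such that every operator between normed spaces of dimension at most $d$ satisfies*

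$$c\,\gamma(T)/\log^2(d+1)\le R(T)\le42\,\gamma(T).$$

*Remark 2.3.* The upper estimate in (2.2) and the strong convergence need only the reflexivity of $X$; see Proposition 3.2. In particular, the case $T=0$ gives a strongly convergent method for all rectifiable problems in any reflexive space. Without the assumption on type we do not obtain a characterization, and for the identity of a general $d$-dimensional space the bound of [5] is better than the one which (c) guarantees. We also make no claim that (P₃) remains necessary if only constant functions $f$ are allowed.

The upper estimate uses Sellke's functional Steiner point [14], with a truncated Gaussian measure and a strictly convex regularization. The lower estimate is the main part of the paper, and it has three steps.

1. A recursive construction, in the tradition of [2, 3, 5], gives the correct dependence on arbitrary weights in a model problem.
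2. A random rescaling transfers the model to any pair of Banach spaces, using only Rademacher averages.
3. An extremal argument, adapted from Lewis [11] and from Figiel and Tomczak-Jaegermann [6], turns the resulting inequality into (1.6).

## 3. Auxiliary results

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniformly distributed signs. For a linear map $u:\mathbb R^n\to E$ put $\ell(u)=\|ug\|_2$, where $g=(g_1,\dots,g_n)$. We use the following standard facts [9, 13].

(F₁) If $|a_k|\le1$, then $\|\sum a_k\varepsilon_kx_k\|_2\le\|\sum\varepsilon_kx_k\|_2\le\sqrt{\pi/2}\,\|\sum g_kx_k\|_2$. Also $\|u\|\le\ell(u)$, and $\ell(uA)\le\|A\|\ell(u)$ for every matrix $A$.

(F₂) (Lévy.) The partial sums $s_j$ of $n$ independent symmetric random vectors satisfy $\mathbb P(\max_j\|s_j\|>t)\le2\,\mathbb P(\|s_n\|>t)$.

(F₃) (Hoffmann-Jørgensen and Kwapień.) In a space which does not contain $c_0$, and hence in a reflexive space, a Gaussian series whose partial sums are bounded in $\|\cdot\|_2$ converges in that norm.

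(F₄) For $x_1^*,\dots,x_n^*\in E^*$, it follows from (1.7) by duality that

$$\Big\|\sum g_kx_k^*\Big\|_2\le K(E)\sup\Big\{\sum\langle x_k^*,x_k\rangle:\ \Big\|\sum g_kx_k\Big\|_2\le1\Big\}.$$

By Troyanski's theorem [16], a reflexive space $X$ has an equivalent locally uniformly convex norm $|\cdot|\le\|\cdot\|$. This norm is strictly convex, and $x_i\to x$ strongly whenever $x_i\to x$ weakly and $|x_i|\to|x|$. The function

$$\omega(x)=\tfrac12\big(\sqrt{1+|x|^2}-1\big) \tag{3.1}$$

is nonnegative, strictly convex, and $\frac12$-Lipschitz, and $\omega(0)=0$. Our first lemma is the classical argument for the strong convergence of minimizers.

**LEMMA 3.1.** *Let $X$ be reflexive. Let $\|\cdot\|\le G_1\le G_2\le\cdots$ be convex $1$-Lipschitz functions on $X$ with a finite pointwise limit $G$. Suppose that $w_i\to w$ in $X^*$ and that all these functionals have norm less than $1/2$. Then the unique minimizer $x_i$ of $G_i+\omega-w_i$ satisfies $\|x_i\|\le2G_i(0)$, and it converges strongly to the unique minimizer $x$ of $G+\omega-w$.*

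*Proof of Lemma 3.1.* The functions being minimized are continuous, strictly convex, and at least $\frac12\|\cdot\|$. This gives existence and uniqueness, and comparison with the value at $0$ gives the bound.

Suppose that a subsequence of $(x_i)$ converges weakly to $\bar x$. Along it, $\liminf G_i(x_i)\ge G_j(\bar x)$ for every $j$. Hence

$$\liminf G_i(x_i)\ge G(\bar x),\qquad\liminf\omega(x_i)\ge\omega(\bar x),\qquad\langle w_i,x_i\rangle\to\langle w,\bar x\rangle.$$

On the other hand, $\limsup(G_i+\omega-w_i)(x_i)\le(G+\omega-w)(x)$. It follows that $\bar x=x$ and $\omega(x_i)\to\omega(x)$. Thus $|x_i|\to|x|$, and the subsequence converges strongly to $x$. Every subsequence has a weakly convergent subsequence, so the whole sequence converges. □

**PROPOSITION 3.2.** *Let $X$ be reflexive, let $Y$ be any Banach space, and let $T$ have the representation (1.6). There is a selection rule which satisfies (2.1) with $R=42\|\theta\|_2\|\eta\|_2$. The points chosen by this rule converge strongly whenever there are points $z_i\in S_i$ which satisfy (1.3).*

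*Proof of Proposition 3.2.* Put $c=\|\theta\|_2\|\eta\|_2$. We may assume that $\|\theta\|_2\le1/8$ and $\|\eta\|_2\le8c$: rescale if $c>0$, and take $\theta=0$, $\eta=0$ otherwise. By (1.6), $\|T\|\le c$. Define

$$W_0(x)=\|x\|,\qquad W_i(x)=\min_{z\in S_i}\big(W_{i-1}(z)+\|x-z\|\big). \tag{3.2}$$

By induction and reflexivity, the minimum is attained, $W_i$ is convex and $1$-Lipschitz, $W_i\ge W_{i-1}$, and $W_i=W_{i-1}$ on $S_i$. If $z_0=0$, $z_i\in S_i$, and $L=\sum_{i\le N}\|z_i-z_{i-1}\|$, then $W_N(z_N)\le L$ and $\|z_N\|\le L$.

For $w\in X^*$ with $\|w\|<1/2$, let $x_i(w)$ be the minimizer of $W_i+\omega-w$ and let $\Psi_i(w)$ be the minimum value. Then $x_0(w)=0$ and $\Psi_0(w)=0$. For $i\ge1$ we have $x_i(w)\in S_i$. Indeed, if $z$ attains the minimum in (3.2), then moving from $x$ to $z$ decreases $W_i+\omega-w$ by at least $(\frac12-\|w\|)\|x-z\|$.

Lemma 3.1, applied to a constant sequence of functions, shows that $x_i(\cdot)$ is bounded and continuous. Since

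$$-\langle w'-w,x_i(w')\rangle\le\Psi_i(w')-\Psi_i(w)\le-\langle w'-w,x_i(w)\rangle,$$

the function $\Psi_i$ is Lipschitz and differentiable, with derivative $-x_i(w)$. Put $D_i=\Psi_i-\Psi_{i-1}\ge0$. Evaluation at $z_N$ gives

$$\sum_{i=1}^ND_i(w)=\Psi_N(w)\le\tfrac74L\qquad\text{for }\|w\|\le\tfrac14. \tag{3.3}$$

Let $\chi(w)=\max\{1-4\|w\|,0\}$, so that $\mathbb E\chi(\theta)\ge1/2$. A product with $\chi$ is understood to be zero where $\chi$ vanishes. Our rule is

$$x_i=\frac{\mathbb E[\chi(\theta)x_i(\theta)]}{\mathbb E\chi(\theta)}\in S_i. \tag{3.4}$$

Fix $y^*\in Y^*$ with $\|y^*\|\le1$. Put $v=T^*y^*=\sum\langle y^*,y_k\rangle x_k^*$ and $\zeta=\langle y^*,\eta\rangle=\sum\langle y^*,y_k\rangle g_k$. For the bounded function $F=\chi D_i$, the Cameron–Martin formula gives

$$\mathbb EF(\theta+tv)=\mathbb E\big[F(\theta)\exp(t\zeta-t^2\mathbb E\zeta^2/2)\big]. \tag{3.5}$$

For small $t>0$, the difference $F(\theta+tv)-F(\theta)$ vanishes unless $\|\theta\|\le\frac14+t\|v\|$. In that case it equals

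$$\chi(\theta+tv)\big[D_i(\theta+tv)-D_i(\theta)\big]+\big[\chi(\theta+tv)-\chi(\theta)\big]D_i(\theta).$$

The last term is at most $4tcD_i(\theta)$ in absolute value. Subtract $\mathbb EF(\theta)$ from (3.5), divide by $t$, and let $t\downarrow0$. Dominated convergence yields

$$\big|\mathbb E[\chi(\theta)\langle v,x_i(\theta)-x_{i-1}(\theta)\rangle]\big|\le\mathbb E\big[1_{\{\|\theta\|\le1/4\}}D_i(\theta)(\|\eta\|+4c)\big].$$

Take the supremum over $y^*$, sum over $i$, and use (3.3). We obtain

$$\sum_{i=1}^N\|T(x_i-x_{i-1})\|\le2\cdot\tfrac74L\cdot12c=42cL.$$

Finally, if (1.3) holds, then the numbers $W_i(0)$ are bounded. By Lemma 3.1 the maps $x_i(\cdot)$ are uniformly bounded and converge strongly at every point. Hence the points (3.4) converge strongly. □

We now introduce the quantity which links $R(T)$ with $\gamma(T)$. Consider finite systems $e_1,\dots,e_n\in X$ and $y_1^*,\dots,y_n^*\in Y^*$ such that

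$$\Big\|\sum\varepsilon_ke_k\Big\|_2\le1,\qquad\Big\|\sum\varepsilon_ky_k^*\Big\|_2\le1,\qquad\langle y_j^*,Te_k\rangle=\begin{cases}\mu_k>0,&j=k,\\0,&j\ne k.\end{cases} \tag{3.6}$$

Let $\delta(T)$ be the supremum of $(\sum_k\sqrt{\mu_k})^2$ over these systems, with $\delta(0)=0$.

**LEMMA 3.3.** *Let $X$ and $Y$ have nontrivial type, and let $E\subset X$ and $F\subset Y^*$ be finite-dimensional subspaces. There are linear maps $U:E\to\mathbb R^n$ and $V:F\to\mathbb R^n$ such that $\langle y^*,Tx\rangle=\langle Ux,Vy^*\rangle$ on $E\times F$ and*

$$\ell(U^*)^2=\ell(V^*)^2\le\frac\pi2K(X)K(Y)\delta(T). \tag{3.7}$$

*Proof of Lemma 3.3.* We may assume that the bilinear form $\langle y^*,Tx\rangle$ has rank $n\ge1$ on $E\times F$. Choose a factorization in which $U$ and $V$ map onto $\mathbb R^n$. The maps $u=U^*$ and $v=V^*$ are then injective.

For every invertible matrix $A$, the pair $(uA,v(A^{-1})^{\mathsf T})$ gives another factorization. The function $\ell(uA)^2+\ell(v(A^{-1})^{\mathsf T})^2$ has compact sublevel sets, so we may assume that it attains its minimum at $A=I$.

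The function $\psi(a)=\frac12\|ua\|^2$ is convex and differentiable almost everywhere. Put

$$M=\mathbb E\big[\nabla\psi(g)\,g^{\mathsf T}\big].$$

By Gaussian integration by parts, $M$ is the Hessian at $0$ of the smooth convex function $a\mapsto\mathbb E\psi(g+a)$. Hence $M$ is symmetric and positive semidefinite. Euler's identity gives $\operatorname{tr}M=\ell(u)^2$. By dominated convergence, the derivative of $A\mapsto\frac12\ell(uA)^2$ at $I$ in a direction $B$ is $\operatorname{tr}(MB)$.

Define $M'$ in the same way from $v$. Minimality gives $\operatorname{tr}(MB)=\operatorname{tr}(M'B^{\mathsf T})$ for all $B$, and so $M=M'$. In particular, $\ell(u)^2=\ell(v)^2$; call this number $s$. Let $b_1,\dots,b_n$ be an orthonormal basis with $Mb_k=d_kb_k$. Then $d_k\ge0$ and $\sum d_k=s$.

Choose a Borel map $\phi:\mathbb R^n\to E$ with $\|\phi(a)\|=\|ua\|$ and $\langle ua,\phi(a)\rangle=\|ua\|^2$. Then $U\phi(a)$ is a subgradient of $\psi$ at $a$, so $U\phi=\nabla\psi$ almost everywhere. By (1.7), the vectors $e_k=\mathbb E[\langle g,b_k\rangle\phi(g)]$ satisfy

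$$Ue_k=d_kb_k,\qquad\Big\|\sum g_ke_k\Big\|_2\le K(X)\sqrt s.$$

In the same way we find $y_k^*\in F$ with $Vy_k^*=d_kb_k$ and $\|\sum g_ky_k^*\|_2\le K(Y)\sqrt s$. The matrix $(\langle y_j^*,Te_k\rangle)$ is diagonal, with entries $d_k^2$. Discard the indices with $d_k=0$ and normalize the two systems by means of (F₁). The definition of $\delta(T)$ gives

$$s^2=\Big(\sum d_k\Big)^2\le\delta(T)\cdot\frac\pi2K(X)K(Y)\,s,$$

which is (3.7). □

**PROPOSITION 3.4.** *If $X$ and $Y$ are reflexive and of nontrivial type, then*

$$\gamma(T)\le\frac\pi2K(X)^2K(Y)^2\delta(T). \tag{3.8}$$

*Proof of Proposition 3.4.* We may assume that $s=\frac\pi2K(X)K(Y)\delta(T)$ is finite. For each pair $\alpha=(E,F)$ let $U_\alpha$ and $V_\alpha$ be given by Lemma 3.3. Their norms are at most $\sqrt s$. Direct the pairs by inclusion and take an ultrafilter which contains all the tails. Along it, the limit

$$\lim_\alpha\langle U_\alpha x+V_\alpha y^*,\,U_\alpha\tilde x+V_\alpha\tilde y^*\rangle$$

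defines a positive semidefinite bilinear form on $X\oplus Y^*$. After taking the quotient and completing, we obtain a Hilbert space $H$ and bounded operators $U:X\to H$ and $V:Y^*\to H$ with

$$\langle y^*,Tx\rangle=\langle Ux,Vy^*\rangle. \tag{3.9}$$

Let $a:\mathbb R^m\to X$ be linear, and suppose that $E$ contains its range. For a suitable matrix $A$ with $\|A\|\le1$, the trace norm of $U_\alpha a$ satisfies

$$\|U_\alpha a\|_1=\operatorname{tr}(A^{\mathsf T}U_\alpha a)=\mathbb E\langle U_\alpha^*Ag,ag\rangle\le\sqrt s\,\ell(a).$$

The trace norm is a continuous function of the Gram matrix, so $\|Ua\|_1\le\sqrt s\,\ell(a)$. By (F₄), every finite orthonormal system $(h_k)$ in $H$ therefore satisfies the first of the inequalities

$$\Big\|\sum g_kU^*h_k\Big\|_2\le K(X)\sqrt s,\qquad\Big\|\sum g_kV^*h_k\Big\|_2\le K(Y)\sqrt s. \tag{3.10}$$

The second follows in the same way, with $V^*h_k\in Y^{**}=Y$.

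By (F₃), both series converge for every orthonormal sequence. In particular, only countably many vectors of an orthonormal basis of $H$ have a nonzero image under $U^*$ or $V^*$. Enumerate them as $(h_k)$, and put $x_k^*=U^*h_k$ and $y_k=V^*h_k$. Then (3.9) gives (1.6), and (3.10) gives (3.8). □

## 4. Proof of the main result

It remains to show that a large value of $\delta(T)$ forces every method to move a long way. We begin with a subdivision of the unit interval. It depends on positive integers $m_k$ and $q_k$, $2\le k\le n$, which will be chosen below.

The interval $[0,1]$ is the only *block of order $n$*. A block $B$ of order $k\ge2$ is divided into $m_k+2$ consecutive intervals, called *phases of order $k$*. The first and the last are *outer* phases and have length $|B|/4$. The others are *inner* phases and have length $|B|/(2m_k)$. Each phase of order $k$ is divided into $q_k$ equal intervals, which are the blocks of order $k-1$.

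The blocks of order $1$, listed from left to right, are the *cells* $I_1,\dots,I_N$. Each cell also counts as an inner phase of order $1$.

Give the inner phases $P$ independent uniformly distributed signs $\xi_P$, and put $\xi_P=0$ for the outer phases. Let $P_k(i)$ be the phase of order $k$ which contains $I_i$, and put $\xi_k(i)=\xi_{P_k(i)}$. Let $t_i$ be the midpoint of $I_i$.

The endpoints and midpoints of the cells are called *nodes*. A *path* on a block is a map from its nodes into a normed space. Its length is the sum of the distances between its values at consecutive nodes.

**LEMMA 4.1.** *Let $\mu_1\ge\dots\ge\mu_n>0$. One can choose integers $m_k\ge1$ and $q_k\ge n$, and a path $p=(p_1,\dots,p_n)$ on $[0,1]$ with values in $(\mathbb R^n,\|\cdot\|_\infty)$, depending on the signs $\xi_P$, with the following properties.*

(Q₁) *The coordinate $p_k$ vanishes at the endpoints of every block of order $k$.*

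(Q₂) *For every $i$, we have $\sum_k\mu_k\xi_k(i)p_k(t_i)/|P_k(i)|\ge1$.*

(Q₃) *The expected length of $p$ is at most $256(\sum_k\sqrt{\mu_k})^{-2}$.*

*Proof of Lemma 4.1.* By induction on $k$ we construct, on every block $B$ of order $k$, a path in $\mathbb R^k$ which satisfies (Q₁) and (Q₂) with only the first $k$ coordinates present. The path will depend only on the signs of the phases of order at most $k$ in $B$. Its expected length will be at most $v_k|B|$, where

$$v_1=\frac2{\mu_1},\qquad v_k=v_{k-1}\Big(1-\frac{\sqrt{\mu_kv_{k-1}}}8\Big). \tag{4.1}$$

Note that $0<v_k\le v_1$ and $\mu_kv_{k-1}\le2$. Conditions (Q₁) and (Q₂) are preserved when the block and the path are dilated by the same factor. It is therefore enough to treat $|B|=1$ and to use the same construction on all blocks of a given order.

For $k=1$, let $p_1$ equal $\xi_B/\mu_1$ at the midpoint and $0$ at the endpoints.

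Let $k\ge2$, and write $v=v_{k-1}$ and $\mu=\mu_k$. Put $m=m_k=\lceil2/(\mu v)\rceil$, so that

$$\frac2{\mu v}\le m\le\frac4{\mu v}. \tag{4.2}$$

On each phase $P$ of order $k$, join the paths already constructed on its $q_k$ blocks. The resulting path $p^P$ in $\mathbb R^{k-1}$ starts and ends at $0$. Its length is $|P|A_P$, where $A_P>0$ is the average of $q_k$ independent copies of a fixed bounded random variable with mean at most $v$. The variables $A_P$ are independent of the signs of order $k$.

Let $\sigma$ be the sign of the sum of the $m$ signs of order $k$, with $\sigma=1$ if this sum is zero. Put $b=\sigma/(2m\mu)$. By (4.2), $|b|\le v/4$.

On an inner phase $P$ use the path $((1-\sigma\xi_P)p^P,\,b)$. The last coordinate contributes $\sigma\xi_P$ to the sum in (Q₂). The others contribute at least $1-\sigma\xi_P$, because this factor is nonnegative. Thus (Q₂) holds on $P$. By Hölder's inequality and the fourth moment, a sum of $m$ independent signs has mean absolute value at least $\sqrt{m/3}$. Hence the expected length on all the inner phases together is at most

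$$\frac v2\Big(1-\frac1{\sqrt{3m}}\Big). \tag{4.3}$$

On an outer phase $P$ use $p^P$ for the first $k-1$ coordinates. Since $\xi_P=0$, condition (Q₂) holds whatever the last coordinate is. Move that coordinate from $0$ to $b$ during the first phase, and back to $0$ during the last. Make its steps proportional to the lengths of the steps of $p^P$. In the norm $\|\cdot\|_\infty$, the length on $P$ is then

$$\max\{A_P/4,|b|\}\le\tfrac14\big(v+|A_P-\mathbb EA_P|\big). \tag{4.4}$$

The pieces fit together and satisfy (Q₁). We have $\mathbb E|A_P-\mathbb EA_P|\to0$ as $q_k\to\infty$, and $2\sqrt3<4$. So we can choose $q_k\ge n$ such that, by (4.2)–(4.4), the expected total length is at most

$$v\Big(1-\frac1{4\sqrt m}\Big)\le v_k.$$

This completes the induction. By (4.1), $v_k^{-1/2}\ge v_{k-1}^{-1/2}+\sqrt{\mu_k}/16$. Therefore $v_n^{-1/2}\ge\frac1{16}\sum_k\sqrt{\mu_k}$, which gives (Q₃). □

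We next transfer this model to $X$ and $Y$. The difficulty is that (3.6) controls a signed sum of the $y_k^*$ only on average, whereas a method may make all its moves at the moments when that sum is large. We prevent this by reducing the coordinates of low order whenever those of higher order have accumulated a large sum.

**LEMMA 4.2.** *Let $X$ and $Y$ be arbitrary Banach spaces and let $0<\Delta<\delta(T)$. On a finite probability space there are random closed half-spaces $H_1,\dots,H_N\subset X$ and random points $z_i\in H_i$ with the following two properties. With $z_0=z_{N+1}=0$,*

$$\mathbb E\sum_{i=1}^{N+1}\|z_i-z_{i-1}\|\le\frac{512}\Delta. \tag{4.5}$$

*If $x_0\in X$ is fixed and each $x_i\in H_i$ is a function of $(H_1,\dots,H_i)$, then*

$$\mathbb E\sum_{i=1}^N\|T(x_i-x_{i-1})\|\ge\frac1{11}. \tag{4.6}$$

*Proof of Lemma 4.2.* Choose a system (3.6) with $\mu_1\ge\dots\ge\mu_n$ and $(\sum\sqrt{\mu_k})^2\ge\Delta$, and apply Lemma 4.1. Take the signs $\varepsilon_1,\dots,\varepsilon_n$ independent of the $\xi_P$. By (F₁), $\|y_k^*\|\le1$.

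*The rescaling.* Let $\rho_k(i)$ be the fraction of $P_k(i)$ which lies to the right of the left endpoint of $I_i$. For $k\ge2$, let $\bar\rho_k(i)$ be the value of $\rho_k$ at the first cell of the block of order $k-1$ which contains $I_i$. Put $\bar\rho_1=\rho_1=1$. Since $q_k\ge n$,

$$|\rho_k(i)-\bar\rho_k(i)|\le1/n. \tag{4.7}$$

Fix $i$ and put $u_k=\varepsilon_k\xi_k(i)\bar\rho_k(i)y_k^*$. Read these vectors in the order $u_n,u_{n-1},\dots,u_1$ and divide them into consecutive groups. A group is completed as soon as the norm of its sum exceeds $4$. Let $J_k(i)$ be the number of groups completed before $u_k$ is read, and put $\kappa_k(i)=2^{-J_k(i)}$.

The number $\kappa_k(i)$ depends only on the vectors $u_j$ with $j>k$. Hence it is constant on every block of order $k$, and it does not depend on the signs $\xi_P$ of order $k$.

The sum of each group has norm at most $5$, and successive groups receive the factors $1,\frac12,\frac14,\dots$. Thus $\|\sum_k\kappa_k(i)u_k\|\le10$. By (4.7), the functionals

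$$\Theta_i=\sum_k\varepsilon_k\kappa_k(i)\xi_k(i)\rho_k(i)y_k^*\qquad\text{satisfy}\qquad\|\Theta_i\|\le11. \tag{4.8}$$

Now fix all the $\xi_P$, and write $\mathbb E_\varepsilon$ for the average over the $\varepsilon_k$. Condition on the signs read before a group begins. By (F₁), (F₂), and Chebyshev's inequality, that group is completed with probability at most $2/16$. So $J_1(i)\ge j$ with probability at most $8^{-j}$, and

$$\mathbb E_\varepsilon\,\kappa_1(i)^{-2}\le\sum_{j\ge0}4^j8^{-j}=2. \tag{4.9}$$

Define

$$H_i=\Big\{x\in X:\ \sum_k\frac{\varepsilon_k\kappa_k(i)\xi_k(i)}{|P_k(i)|}\langle y_k^*,Tx\rangle\ge1\Big\}. \tag{4.10}$$

*The estimate (4.5).* For a node $t$ of the closed cell $I_i$ put

$$Z(t)=\sum_k\varepsilon_k\kappa_k(i)^{-1}p_k(t)e_k.$$

The factor $\kappa_k$ changes only at endpoints of blocks of order $k$, where $p_k=0$ by (Q₁). Hence $Z$ is well defined at the common endpoint of two cells, and $Z(0)=Z(1)=0$. By (3.6) and (Q₂), the point $z_i=Z(t_i)$ belongs to $H_i$.

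Let $t$ and $t'$ be consecutive nodes of $I_i$, and put $a=p(t')-p(t)$. The numbers $\kappa_k(i)^{-1}$ are positive and do not increase with $k$. Summation by parts gives

$$\|Z(t')-Z(t)\|\le\kappa_1(i)^{-1}\max_j\Big\|\sum_{k\le j}\varepsilon_ka_ke_k\Big\|.$$

The vector $a$ does not depend on the $\varepsilon_k$. By (F₁) and (F₂), the mean square of the maximum is at most $2\|a\|_\infty^2$. The Cauchy–Schwarz inequality and (4.9) now give

$$\mathbb E_\varepsilon\|Z(t')-Z(t)\|\le2\|p(t')-p(t)\|_\infty.$$

Summing over the nodes and using (Q₃), we obtain (4.5).

*The estimate (4.6).* Let $P$ be a phase of order $k$, and let $i(P)$ be the index of its first cell. Summation by parts gives

$$\sum_{I_i\subset P}\rho_k(i)(x_i-x_{i-1})=\sum_{I_i\subset P}\frac{|I_i|}{|P|}x_i-x_{i(P)-1}.$$

Apply the functional $\varepsilon_k\kappa_k(i(P))\xi_PT^*y_k^*$ and sum over all phases of all orders. Since $x_i\in H_i$ and $\sum|I_i|=1$, we obtain

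$$\sum_{i=1}^N\langle\Theta_i,T(x_i-x_{i-1})\rangle\ge1-\sum_{k=1}^n\ \sum_{P\text{ of order }k}\xi_P\,\varepsilon_k\kappa_k(i(P))\langle y_k^*,Tx_{i(P)-1}\rangle. \tag{4.11}$$

The half-spaces $H_i$ with $i<i(P)$ do not depend on $\xi_P$. Therefore $\xi_P$ is independent of the triple $(\varepsilon_k,\kappa_k(i(P)),x_{i(P)-1})$, and every term of the double sum has mean zero. Taking expectations in (4.11) and using (4.8), we obtain (4.6). □

The last lemma realizes these sets as the solution sets of a single problem. In this problem every choice of solutions converges strongly, so the obstruction does not come from ill-posedness.

**LEMMA 4.3.** *Let $X$ be reflexive, let $x^*\in X^*$ be nonzero, and let $T_0$ be the restriction of $T$ to $X_0=\ker x^*$. Suppose that $\delta(T_0)=\infty$. Then every method violates (1.4) on some rectifiable problem in which $f=x^*$ and the diameters of the sets $C_i$ tend to zero.*

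*Proof of Lemma 4.3.* Let $B_0$ be the closed unit ball of $X_0$. Choose $e\in X$ with $\langle x^*,e\rangle=1$, and put $\tau_i=1-2^{-i}$. Given radii $\frac12\ge r_1\ge r_2\ge\dots>0$ and nonempty closed convex sets $A_i\subset r_iB_0$, define

$$C_i=\big\{x+te:\ x\in r_iB_0,\ \ \tau_l+2^{-l-1}\operatorname{dist}(x,A_l)\le t\le1\ \text{ for all }l\le i\big\}. \tag{4.12}$$

These sets are closed, convex, bounded, and decreasing. The distances in (4.12) are at most $1$, and $\tau_l+2^{-l-1}=\tau_{l+1}$. Hence every $C_i$ contains $e$, and the set of minimizers of $x^*$ over $C_i$ is exactly $A_i+\tau_ie$. A method therefore chooses points $a_i+\tau_ie$, where $a_i\in A_i$ depends only on the sets and radii with indices at most $i$. Put $a_0=0$.

We construct the sets $A_i$ in stages. Throughout stage $j$ the radius is $r=2^{-j}$. Apply Lemma 4.2 to $T_0$ with $512/\Delta\le r/22$. Dilate the half-spaces and the points by a factor $c>0$, and let $\Lambda$ be the length of the dilated closed polygon in (4.5). The probability space is finite, so we can take $c$ so small that $\Lambda\le r$ for every outcome. The sets $(cH_i)\cap rB_0$ then contain the points $cz_i$.

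A *round* consists of appending these $N$ sets to the sets already constructed. Let $\Gamma$ be the sum of $\|T(a_i-a_{i-1})\|$ over the round. By Lemma 4.2, $\mathbb E(\Gamma-\Lambda/r)\ge c/22$. We can thus choose an outcome for which

$$\Gamma\ge\frac c{22}+\frac\Lambda r. \tag{4.13}$$

Repeat such rounds until the sum of the numbers $\Gamma$ in this stage first reaches $1$. By (4.13), this takes finitely many rounds, and the lengths $\Lambda$ of all rounds but the last add up to at most $r$. The last round adds at most $r$ more.

All the polygons start and end at $0$, and their total length over all stages is at most $\sum_j2\cdot2^{-j}$. Their vertices in the sets $A_i$, translated by $\tau_ie$, form a sequence of solutions of finite length. So the problem is rectifiable. On the other hand, every stage contributes at least $1$ to $\sum\|T(a_i-a_{i-1})\|$. Since $(\tau_i)$ is monotone and bounded, (1.4) fails. Finally, $C_i\subset r_iB_0+[\tau_i,1]e$, so the diameters tend to zero. □

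*Proof of Theorem 2.1.* Apply (2.1) to the half-spaces of Lemma 4.2 and take expectations. This gives

$$\delta(T)\le11\cdot512\,R(T)=5632\,R(T). \tag{4.14}$$

Since $5632\,\pi/2<10^4$, Proposition 3.4 gives the first inequality in (2.2). Proposition 3.2 gives the second. Hence (P₂) and (P₃) are equivalent.

Suppose that (P₃) holds, and apply the rule of Proposition 3.2 to the solution sets of (1.2). For a rectifiable problem, this method satisfies (1.4) and its points converge strongly to some $x$. The point $x$ lies in every $C_i$, and

$$f(x)\le\liminf_{i\to\infty}f(x_i)\le\inf_{C_\infty}f.$$

This proves (P₁) and the last assertion of the theorem.

Suppose that (P₁) holds. We may assume that $X\ne\{0\}$. Choose $x^*$ and $e$ with $\langle x^*,e\rangle=1$. By Lemma 4.3, $\delta(T_0)<\infty$. The subspace $X_0$ is reflexive and of nontrivial type, so $T_0$ has a representation (1.6) by Proposition 3.4. With $Qx=x-\langle x^*,x\rangle e$ we have

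$$Tx=T_0Qx+\langle x^*,x\rangle Te.$$

Composing the functionals in the representation of $T_0$ with $Q$ and adding one more term, we obtain (P₃). □

*Proof of Corollary 2.2.* (a) In Hilbert spaces, $\|\theta\|_2^2=\sum\|x_k^*\|^2$ and $\|\eta\|_2^2=\sum\|y_k\|^2$. Hence (1.6) gives

$$\|T\|_1\le\sum\|x_k^*\|\|y_k\|\le\|\theta\|_2\|\eta\|_2.$$

For an operator of trace class, the singular value decomposition gives equality. So $\gamma(T)=\|T\|_1$, and the assertion follows from Theorem 2.1.

(b) Let $p'$ be the exponent conjugate to $p$. Gaussian vectors have finite moments of all orders. Therefore the standard deviations $\alpha_k$ and $\beta_k$ of the coordinates of $\theta$ and $\eta$ satisfy $(\alpha_k)\in\ell_{p'}$ and $(\beta_k)\in\ell_q$. By (1.6), $|t_k|\le\alpha_k\beta_k$, and Hölder's inequality gives $\sum|t_k|^r<\infty$. Conversely, if this sum is finite, take $x_k^*$ and $y_k$ to be the $k$th unit vectors multiplied by $|t_k|^{r/p'}$ and $\operatorname{sgn}(t_k)|t_k|^{r/q}$, respectively.

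(c) Lemma 3.3 with $E=X$ and $F=Y^*$ gives $\gamma(T)\le\frac\pi2K(X)K(Y)\delta(T)$. It remains to use (4.14), the logarithmic bound for the $K$-convexity constants, and Proposition 3.2. □
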